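# How Much Can the Weighting Function of the Xlearner Achieve? Exact Convergence Rates Under Hölder Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Xlearner estimates the conditional average treatment effect (CATE) by a weighted average of two estimators, and the RXlearner learns the weight from data. In this paper, we ask whether the weight can change the rate of convergence. We use nearest-neighbor imputation followed by kernel smoothing, with $m$ controls, $n\le m$ treated units, an $\alpha$-Hölder baseline and a $\beta$-Hölder CATE in dimension $d$. Under mild conditions on the design and tuning, the best worst-case mean squared error has exact order
$$n^{-\frac{2\beta}{2\beta+d}}+\left(m^4n^{r-4}\right)^{-\frac{2\beta}{d(r+2\beta-2\alpha)}}.$$
Here $r=4$ for the usual weight, the propensity score $e$; $r=8$ for the best weight that does not use the outcomes; and $r=9$ for the best weight of any kind, including an oracle that knows the CATE. The value $r=8$ is attained by $e^{2/d}/\{e^{2/d}+(1-e)^{2/d}\}$, which can be computed from local counts. For comparable group sizes, the three kinds of weight are therefore minimax optimal for arbitrarily rough baselines exactly up to dimensions 4, 8 and 9.

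**Keywords:** conditional average treatment effect; Xlearner; weighting function; nearest neighbors; minimax optimality

**MSC:** 62G08; 62G20; 62D20

## 1. Introduction

Treatment effects vary across individuals, and estimating this variation is a basic task of causal inference. The conditional average treatment effect (CATE) is often simpler than either response function, and a good estimator should benefit from this. The Xlearner [1] was designed for that purpose. It imputes the missing outcomes, smooths the imputed effects within each treatment group, and combines the two fits through a weighting function $g$.

Ref. [1] recommended the propensity score as the weight. Zhao and Zhou [2] proposed the RXlearner, which learns $g$ from data, and reported gains in simulations. Their upper bound, however, is proved for $g\equiv0$, in a model where the CATE is as rough as the responses. It does not indicate what a better weight can achieve.

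For an $\alpha$-Hölder baseline and a $\beta$-Hölder CATE with $\beta>\alpha$, Ref. [1] conjectured a bound of order $m^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)}$. Ref. [3] obtained a bound of this type for a close variant. In these bounds the first-stage error passes undiminished to the final estimate, in contrast to those for the Rlearner [4] and the doubly robust learner [5]. Minimax rates over all estimators were derived in [6,7]. Recent work treats rough and uniform designs [8] and global losses [9]. The estimators in these works are not Xlearners.

A related literature concerns matching estimators of average effects. For twice differentiable responses, the bias of nearest-neighbor matching is of order $n^{-2/d}$ [10,11]. Imputation can implicitly estimate the propensity score [12,13], and matching has been combined with kernel regression for group effects [14]. To our knowledge, no earlier work determines how the rate of the Xlearner depends on its weight, or gives a sharp lower bound that covers every weight.

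We settle both questions for a $k$-nearest-neighbor (KNN) first stage and a kernel second stage, with groups of arbitrary relative size. For $m\asymp n$, the minimax rate is attained exactly when
$$\alpha\ge\beta(1-r/d),$$
where $r=4$ for the propensity score, $r=8$ for the best outcome-free weight, and $r=9$ for the best arbitrary weight. The earlier bounds require $\alpha\ge\beta$. Our smoothness requirement on the design is the threshold identified in [7,8]. In particular, for $d\le8$, a plain Xlearner with the right weight is optimal all the way down to that threshold.

Section 2 describes the model and the weights. Section 3 states the lower and upper bounds, Section 4 gives their consequences, and Section 5 concludes. All proofs are in Appendix A.

## 2. Methodology

### 2.1. Models and Assumptions

Let $\mathcal X=[0,1]^d$ with $d>2$. We observe two independent samples, consisting of $N_0=m$ controls and $N_1=n\le m$ treated units:
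$$Y_i^w=\mu_w(X_i^w)+\sigma\epsilon_i^w,\qquad i=1,\dots,N_w,\quad w\in\{0,1\}.$$
The $X_i^w$ are i.i.d. with density $f_w$ on $\mathcal X$. The errors are i.i.d. standard normal and independent of the covariates, and $\sigma>0$. The CATE and the propensity score are
$$\tau=\mu_1-\mu_0,\qquad e=\frac{nf_1}{mf_0+nf_1}.$$
The design analyzed in [2] is $f_0=f_1=1$. Let $\mathcal H(a)$ be the class of functions on $\mathcal X$ with $|F|\le L$ and $|F(x)-F(y)|\le L\|x-y\|^a$.

**Assumption 1** (Hölder Continuity). *We have $\mu_0\in\mathcal H(\alpha)$ and $\tau\in\mathcal H(\beta)$, where $0<\alpha<\beta\le1$.*

**Assumption 2** (Design). *The densities $f_0,f_1$ are fixed, positive on $\mathcal X$, and Hölder continuous with an exponent $\gamma\in(0,1]$ such that*
$$\alpha+\gamma\ge\frac{\beta d}{2\beta+d}.\tag{1}$$

**Remark 1.** In the i.i.d. models of [7,8], condition (1) is necessary for any estimator to attain the pointwise rate of ordinary $\beta$-Hölder regression. It always holds for Lipschitz densities.

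We measure the error on $\Omega=[\nu,1-\nu]^d$, for a fixed $\nu\in(0,1/2)$, by
$$\mathrm{EMSE}(\hat\tau)=\mathbb E\int_\Omega(\hat\tau-\tau)^2dx,\qquad \mathcal R(\hat\tau)=\sup_{\mu_0\in\mathcal H(\alpha),\,\tau\in\mathcal H(\beta)}\mathrm{EMSE}(\hat\tau).$$
If $\beta-\alpha\le1/2$, we also allow $\nu=0$. This covers the range $\alpha>1/2$ considered in [2].

### 2.2. Meta-Algorithms

Let $\hat\mu_w$ be the Euclidean KNN estimator with $k_w$ neighbors in group $w$. Let $K$ be a smooth, even probability density supported in the unit ball, with $K(0)>0$. Put $K_i^w(x)=K((x-X_i^w)/h)$ and $M_w(x)=\sum_iK_i^w(x)$. The second-stage estimators are
$$\hat\tau_1=\frac1{M_1}\sum_iK_i^1\{Y_i^1-\hat\mu_0(X_i^1)\},\qquad \hat\tau_0=\frac1{M_0}\sum_iK_i^0\{\hat\mu_1(X_i^0)-Y_i^0\},$$
with $0/0=0$ throughout. The Xlearner with weight $g(x)\in[0,1]$ is
$$\hat\tau^g=g\hat\tau_0+(1-g)\hat\tau_1.$$

Fix any constant $C_0\ge1$. A deterministic tuning $(k_0,k_1,h)$ is *admissible* if $0<h\le1$ and
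$$1\le k_w\le\min\{N_w,\ C_0N_wh^d\},\qquad w=0,1.$$
Thus, up to a constant, the treatment effect is smoothed at least as much as the rougher responses.

We compare three classes of $[0,1]$-valued weights:

1. $\mathcal G_4=\{0,e\}$ contains the weights analyzed in [2] and recommended in [1].
2. $\mathcal G_8$ contains all measurable functions of $x$ and the observed covariates. They may depend on $f_0$ and $f_1$.
3. $\mathcal G_9$ contains all measurable weights. They may also depend on the outcomes and on the true $(\mu_0,\tau)$.

The lower bounds require that the two groups not be interchangeable.

**Assumption 3** (Asymmetry). *Either (a) $f_1/f_0$ is not constant on $\Omega$; or (b) $f_0=f_1$, $m\ge(1+c_0)n$ for a fixed $c_0>0$, and only tunings with $k_0=k_1$ are considered.*

Case (a) describes an observational study, and case (b) an unbalanced randomized experiment.

### 2.3. The Root Weight and the RXlearner

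We define the *root weight* and its empirical version by
$$g^*=\frac{e^{2/d}}{e^{2/d}+(1-e)^{2/d}},\qquad \hat g=\frac{M_1^{2/d}}{M_0^{2/d}+M_1^{2/d}}.\tag{2}$$
Both belong to $\mathcal G_8$. The weight $\hat g$ requires no model for $e$ and no additional tuning.

The RXlearner [2] chooses the convex combination that best fits a target $\tilde\tau$ in squared error. This criterion separates over the test points, so its exact minimizer gives
$$\hat\tau^{\rm RX}(x)=\operatorname{median}\{\hat\tau_0(x),\hat\tau_1(x),\tilde\tau(x)\}.\tag{3}$$
The corresponding weight belongs to $\mathcal G_9$ for every target, as does any approximate minimizer with values in $[0,1]$.

For the upper bound, we use a target based on close pairs, an idea found in [6,15]. Let $h_*=n^{-1/(2\beta+d)}$ and
$$H_x(y,z)=\mathbb I\{\|y-x\|\le h_*,\ \|z-x\|\le h_*,\ \|y-z\|\le n^{-1/d}\}.$$
We take $\tilde\tau(x)$ to be the truncation to $[-L,L]$ of
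$$\frac{\sum_{i,j}H_x(X_i^1,X_j^0)(Y_i^1-Y_j^0)}{\sum_{i,j}H_x(X_i^1,X_j^0)}.\tag{4}$$

## 3. Asymptotic Properties

### 3.1. Fundamental Definitions and Results

All statements hold for sufficiently large $n$, uniformly in $m\ge n$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed quantities of Section 2. They do not depend on $m$, $n$, the tuning or $(\mu_0,\tau)$.

**Definition 1.** *For $r\in\{4,8,9\}$, let*
$$h_r=\left(m^4n^{r-4}\right)^{-\frac1{d(r+2\beta-2\alpha)}},\qquad R_r=h_*^{2\beta}+h_r^{2\beta}.$$

Equivalently, $h_r$ solves
$$h_r^{2\beta}=h_r^{2\alpha}\left(\frac{m^{-1/d}}{h_r}\right)^4\left(\frac{n^{-1/d}}{h_r}\right)^{r-4}.\tag{5}$$

When $\mu_0=0$, the problem is $\beta$-Hölder regression with $n$ observations. Hence, every estimator has $\mathcal R\gtrsim n^{-2\beta/(2\beta+d)}=h_*^{2\beta}$ [16]. The next lemma shows that this is the minimax rate, in agreement with [7,8].

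**Lemma 1.** *Under Assumptions 1 and 2, the target (4) satisfies $\mathcal R(\tilde\tau)\lesssim h_*^{2\beta}$.*

**Proof of Lemma 1.** See Appendix A.3. $\square$

### 3.2. Lower Bounds for Each Class of Weights

**Theorem 1** (Lower Bound). *Let Assumptions 1–3 hold, and let $r\in\{4,8,9\}$. There is a constant $c>0$ such that, for every admissible tuning and every $g\in\mathcal G_r$,*
$$\mathcal R(\hat\tau^g)\ge cR_r.$$

**Proof of Theorem 1.** See Appendix A.2. $\square$

The bound holds for each fixed design. When $h_r\ge h_*$ and the bandwidth is at most $h_r$, it is proved with $\tau=0$, so the error consists entirely of spurious treatment effects.

### 3.3. Weights That Attain the Lower Bounds

**Theorem 2** (Upper Bound). *Let Assumptions 1 and 2 hold. Take $k_0=k_1=1$ and $h=\max(h_*,h_r)$. Then $\mathcal R(\hat\tau^g)\lesssim R_r$ in each of the following cases:*

1. *$r=4$, and $g=0$ or $g=e$;*
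2. *$r=8$, and $g=g^*$ or $g=\hat g$;*
3. *$r=9$, and $\hat\tau^g$ is the RXlearner (3) with target (4).*

**Proof of Theorem 2.** See Appendix A.3. $\square$

**Remark 2.** The three exponents have a simple origin. Let $u$ be the Laplacian of the kernel-smoothed baseline. The imputation biases of $\hat\tau_0$ and $\hat\tau_1$ are approximately
$$s_1(u+t_1\Delta u)\qquad\text{and}\qquad-s_0(u+t_0\Delta u),$$
where $s_w$ and $t_w$ are proportional to $(N_wf_w)^{-2/d}$. The root weight cancels the terms in $u$, which raises $r$ from 4 to 8. An oracle also removes the remaining bias wherever the two estimates lie on opposite sides of $\tau$. This fails near the zeros of $u$, on a set whose volume can be of order $n^{-1/d}/h$. That volume supplies the ninth power.

Cancelling nearest-neighbor bias by signed weights is a known device [17]. Here a convex weight suffices, because the two groups enter with opposite signs.

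## 4. Applications

**Corollary 1.** *Let Assumptions 1–3 hold, and consider the best admissible tuning.*

1. *The class $\mathcal G_r$ attains the minimax rate if and only if*
$$m\gtrsim n^{\,1+\frac{d(\beta-\alpha)-r\beta}{4\beta+2d}}.\tag{6}$$
*For $m\asymp n$, this is equivalent to $\alpha\ge\beta(1-r/d)$.*
2. *Suppose that $m/n$ is fixed and $k_0=k_1$. Every fixed weight function that differs from $g^*$ on a subset of $\Omega$ of positive measure has best rate $R_4$, with constants depending on the function.*

**Proof of Corollary 1.** See Appendix A.3. $\square$

In the setting of part 2, the root weight is thus the only fixed weight that can improve on the rate of $\hat\tau_1$ alone. Moreover, the exponent in (6) is always below $3/2$. Under Assumption 2, $n^{3/2}$ controls therefore suffice however rough the baseline is. The bound conjectured in [1] requires a power of $n$ that diverges as $\alpha\to0$.

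Table 1 illustrates the rates.

**Table 1.** Exponent $a$ in the rate $n^{-a}$ for $m\asymp n$, $\alpha=1/4$, $\beta=1$ and $\nu>0$.

| $d$ | Bound of [1,3] | Propensity weight | Root weight | Oracle weight | Minimax |
|---|---|---|---|---|---|
| 4 | 0.111 | 0.333 | 0.333 | 0.333 | 0.333 |
| 8 | 0.059 | 0.182 | 0.200 | 0.200 | 0.200 |
| 12 | 0.040 | 0.121 | 0.140 | 0.143 | 0.143 |
| 16 | 0.030 | 0.091 | 0.105 | 0.107 | 0.111 |

**Remark 3.** Theorem 1 needs some asymmetry. If $f_0=f_1$, $m=n$, $k_0=k_1$ and $g=1/2$, the baseline cancels exactly from the average of the two biases in (A2) below. The minimax rate is then attained in every dimension.

## 5. Conclusions

For the base learners studied here, the weight of the Xlearner changes its rate of convergence. The propensity score gives the same rate as using $\hat\tau_1$ alone. The root weight doubles the critical dimension from 4 to 8. Learning the weight from outcomes, as proposed in [2], can raise it to 9 and no further. Beyond that threshold, forcing a minimax target to lie between $\hat\tau_0$ and $\hat\tau_1$ makes it polynomially worse.

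The lower bounds concern a KNN first stage and a kernel second stage with a common bandwidth and admissible tuning. Other base learners, and the choice of $h$ under unknown smoothness, remain to be studied.

## Appendix A

### Appendix A.1

We first fix notation and prove three auxiliary results. Put $K_h=h^{-d}K(\cdot/h)$ and $\delta_w=(k_w/N_w)^{1/d}$. Admissibility gives $\delta_w\lesssim h$. Let $P_wF(y)$ be the expected average of $F$ over the $k_w$ nearest neighbors of $y$ in group $w$, and let
$$S_wF(x)=\frac{\int_{\mathcal X}K_h(x-y)f_w(y)F(y)\,dy}{\int_{\mathcal X}K_h(x-y)f_w(y)\,dy}.$$
The denominator is of order one for every $x\in\mathcal X$.

Let $U_w$ be the $(k_w+1)$-th smallest of $N_w$ independent uniform variables, with $U_w=1$ if $k_w=N_w$. Put $\rho_w=U_w^{1/d}$. Conditioning on the distance to the $(k_w+1)$-th neighbor gives the standard representation
$$P_wF(y)=\mathbb E\left[U_w^{-1}\int_{\mathcal B(y)\cap\mathcal X}Ff_w\right],\tag{A1}$$
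where $\mathcal B(y)$ is the smallest ball about $y$ with $f_w$-mass $U_w$. Its radius is comparable to $\rho_w$. For fixed $q>0$,
$$\mathbb EU_w^q=\frac{\Gamma(k_w+1+q)}{\Gamma(k_w+1)}\,\frac{\Gamma(N_w+1)}{\Gamma(N_w+1+q)}\asymp\delta_w^{qd}.$$

Define the population biases
$$B_0=(S_0P_1\tau-\tau)+S_0(P_1\mu_0-\mu_0),\qquad B_1=(S_1\tau-\tau)-S_1(P_0\mu_0-\mu_0).\tag{A2}$$
With $\omega$ the volume of the unit ball, let
$$\lambda_w(x)=\frac{\rho_w}{\{\omega f_w(x)\}^{1/d}},\qquad s_w=\frac{\mathbb E\lambda_w^2}{2(d+2)},\qquad t_w=\frac{\mathbb E\lambda_w^4}{4(d+4)\,\mathbb E\lambda_w^2}.$$
Then $s_w\asymp t_w\asymp\delta_w^2$, and both are proportional to $f_w^{-2/d}$ as functions of $x$. If $k_0=k_1$, the moment formula gives
$$\frac{s_1}{s_0}=\left(\frac{1-e}{e}\right)^{2/d}\{1+O(n^{-1})\},\qquad \frac{t_1}{t_0}=\left(\frac{1-e}{e}\right)^{2/d}\{1+O(n^{-1})\}.\tag{A3}$$

**Lemma A1.** *For every $x\in\mathcal X$ and $w\in\{0,1\}$,*
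$$\mathbb E\{\hat\tau_w(x)-\tau(x)-B_w(x)\}^2\lesssim(nh^d)^{-1}.$$

**Proof of Lemma A1.** We prove the bound $(N_0h^d)^{-1}+(N_1h^d)^{-1}$ for $w=1$. The other case is symmetric.

Put $D_i=Y_i^1-\hat\mu_0(X_i^1)$ and $\vartheta=S_1(\mu_1-\hat\mu_0)(x)$, so that $\mathbb E\vartheta=\tau(x)+B_1(x)$. Given all covariates, $D_i$, $\vartheta$ and $\hat\tau_1(x)$ have bounded second moments. Given the control sample, the variables $K_i^1(D_i-\vartheta)$ are i.i.d. with mean zero. Their sum therefore has second moment $O(N_1h^d)$.

Since $\mathbb EM_1\asymp N_1h^d$, the event $\{M_1\ge\mathbb EM_1/2\}$ contributes $O(1/(N_1h^d))$ to $\mathbb E(\hat\tau_1-\vartheta)^2$. By Chebyshev's inequality, its complement has probability of the same order, and so contributes no more.

It remains to bound $\operatorname{Var}\vartheta$. Let $\kappa\lesssim h^{-d}$ be the probability density that defines $S_1$ at $x$. Then $S_1\hat\mu_0(x)=\sum_jW_jY_j^0$, where
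$$W_j=k_0^{-1}\int\kappa(y)\,\mathbb I\{X_j^0\text{ is among the }k_0\text{ neighbors of }y\}\,dy.$$
The noise contributes $\sigma^2N_0\mathbb EW_1^2$ to the variance. Resampling $X_1^0$ changes $\sum_jW_j\mu_0(X_j^0)$ by $O(W_1+W_1')$, where $W_1'$ is its new weight. The Efron–Stein inequality thus gives $\operatorname{Var}\vartheta\lesssim N_0\mathbb EW_1^2$.

Given $X_1^0=z$, this point is a neighbor of $y$ with probability at most
$$\mathbb P(\rho_0\ge c\|z-y\|)\lesssim(1+\|z-y\|/\delta_0)^{-2d-2}.$$
A joint probability is at most the geometric mean of its marginals. Hence,
$$\mathbb EW_1^2\lesssim\frac1{k_0^2}\iiint\frac{\kappa(y)\kappa(y')\,dy'\,dz\,dy}{(1+\|z-y\|/\delta_0)^{d+1}(1+\|z-y'\|/\delta_0)^{d+1}}\lesssim\frac{\delta_0^{2d}}{k_0^2h^d}=\frac1{N_0^2h^d}.\qquad\square$$

The next expansion is related to those of [10,11], but its first part does not require $F$ to be differentiable. Write $F_h=K_h*F$.

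**Lemma A2.** *There is a constant $C_1$ such that, for $h\le\ell$ and $x\in\mathcal X$ with $\operatorname{dist}(x,\partial\mathcal X)\ge C_1\ell$,*
$$S_{1-w}(P_wF-F)(x)=s_w(x)\{\Delta F_h(x)+t_w(x)\Delta^2F_h(x)\}+\mathrm{Rem},$$
*where the remainder obeys the following bounds.*

1. *If $\ell=h$ and $F$ is $\alpha$-Hölder with constant $O(1)$, then $|\mathrm{Rem}|\lesssim\delta_w^{\alpha+\gamma}+h^{\alpha-6}\delta_w^6$.*
2. *If the derivatives of $F$ of order $j$ are $O(\ell^{-j})$ for $0\le j\le6$, then $|\mathrm{Rem}|\lesssim\delta_w^{1+\gamma}/\ell+(\delta_w/\ell)^6$.*

**Proof of Lemma A2.** For $1\le j\le 6$, the derivatives of $F_h$ of order $j$ are $O(h^{\alpha-j})$ in case 1 and $O(\ell^{-j})$ in case 2. Fix $\rho=\rho_w$ in (A1), and write $\lambda=\lambda_w$. We show that the conditional value of the left side is
$$\frac{\lambda(x)^2\Delta F_h(x)}{2(d+2)}+\frac{\lambda(x)^4\Delta^2F_h(x)}{8(d+2)(d+4)},\tag{A4}$$
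up to the stated remainder with $\rho$ in place of $\delta_w$. Taking expectations then proves the lemma.

If $\rho>\ell$, both that conditional value and (A4) are bounded by the sixth-order term of the remainder. Suppose therefore that $\rho\le\ell$. For large $C_1$, all points used below lie in $\mathcal X$.

Let $\phi_y$ be the uniform density on the ball of radius $\lambda(y)$ about the origin. The radius of $\mathcal B(y)$ is $\lambda(y)\{1+O(\rho^\gamma)\}$. The distribution in (A1) is consequently within $O(\rho^\gamma)$ of $\phi_y(\cdot-y)$ in total variation. Replacing it costs $O(\rho^{\alpha+\gamma})$ in case 1 and $O(\rho^{1+\gamma}/\ell)$ in case 2. We are left with
$$\iint K_h(x-y)A(y,v)\{F(y+v)-F(y)\}\,dv\,dy,\qquad A(y,v)=\frac{f_{1-w}(y)\phi_y(v)}{(K_h*f_{1-w})(x)}.$$

We next replace $A(y,v)$ by $\phi_x(v)$. The difference $D(y,v)=A(y,v)-\phi_x(v)$ is even in $v$ and vanishes for $\|v\|>C\rho$. It satisfies $\int|D(y,v)|\,dv\lesssim h^\gamma$ whenever $\|y-x\|\lesssim h$.

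In case 2, evenness removes the linear Taylor term of $F$. The cost is $O(h^\gamma\rho^2/\ell^2)=O(\rho^{1+\gamma}/\ell)$.

In case 1, put $G(y,v)=K_h(x-y)D(y,v)$. The substitution $(y,v)\mapsto(y+v,-v)$ shows that the cost equals
$$\frac12\iint\{G(y,v)-G(y+v,v)\}\{F(y+v)-F(y)\}\,dv\,dy.$$
The first factor is
$$\{K_h(x-y)-K_h(x-y-v)\}D(y,v)+K_h(x-y-v)\{A(y,v)-A(y+v,v)\}.$$
The first summand has absolute integral $O((\rho/h)h^\gamma)=O(\rho^\gamma)$. In the second, the heights of $A(y,v)$ and $A(y+v,v)$ agree up to a factor $1+O(\rho^\gamma)$. Their indicators differ only if $\big|\|v\|-\lambda(y)\big|\lesssim\rho^{1+\gamma}$. This summand therefore also has absolute integral $O(\rho^\gamma)$, and the cost is $O(\rho^{\alpha+\gamma})$.

After the replacement, the expression is $\int\phi_x(v)\{F_h(x+v)-F_h(x)\}\,dv$. Taylor expansion of this ball average (Pizzetti's formula) gives (A4) with the sixth-order remainder. $\square$

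The last lemma is a weighted form of the classical sublevel set estimate; see [18].

**Lemma A3.** *Let $v\in C^3(\mathbb R^d)$ have second and third derivatives of size $O(1)$. For every axis-parallel unit cube $Q$ and every $\varepsilon>0$,*
$$\int_Q(\Delta v)^2\,\mathbb I\{|v|\le\varepsilon^2|\Delta v|\}\lesssim\varepsilon.$$

**Proof of Lemma A3.** At each point, $|\Delta v|\le d|\partial_i^2v|$ for some $i$. By Fubini's theorem and normalization, it suffices to bound $\int_0^1(\varphi'')^2\,\mathbb I\{|\varphi|\le d\varepsilon^2|\varphi''|\}$ when $|\varphi''|,|\varphi'''|\le1$.

For $b=2^{-j}$, $j\ge0$, divide $[0,1]$ into $4/b$ equal intervals. On any interval that meets $\{b/2<|\varphi''|\le b\}$, we have $|\varphi''|\ge b/4$, so $\varphi'$ is monotone. The part where $|\varphi'|\le\varepsilon b$ has length at most $8\varepsilon$. On each of the at most two remaining parts, the set $\{|\varphi|\le d\varepsilon^2b\}$ has length at most $2d\varepsilon$. Level $b$ thus contributes $O(b^2\cdot b^{-1}\varepsilon)$. Summing over $j$ proves the claim. $\square$

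### Appendix A.2

**Proof of Theorem 1.** Write $\mathcal R=\mathcal R(\hat\tau^g)$.

*Step 1: Noise.* Take $\mu_0=\tau=0$ and fix $x$. Since $N_wh^d\ge1/C_0$, the event $\{M_0>0,\ M_1>0\}$ has probability bounded below.

Let $Z$ be the distance from $x$ to its $k_1$-th treated neighbor, so that $\mathbb EZ\lesssim\delta_1\lesssim h$. Every treated unit used by either estimator lies within $Z+2h$ of $x$. Apply Markov's inequality first to $Z$, and then to the number of treated units within a large multiple of $h$ from $x$. With probability bounded below, $M_0,M_1>0$ and only $O(nh^d)$ treated units are used.

Condition on such covariates. Each estimator gives the treated outcomes nonnegative coefficients that sum to one, and gives the control outcomes nonpositive coefficients. Thus, $(\hat\tau_0,\hat\tau_1)$ is centered Gaussian, with nonnegative covariance and with variances $\gtrsim(nh^d)^{-1}$. By Slepian's inequality, both coordinates exceed their standard deviations with probability at least $\mathbb P(\mathcal N(0,1)>1)^2$. Every convex combination is then $\gtrsim(nh^d)^{-1/2}$, so $\mathcal R\gtrsim(nh^d)^{-1}$.

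Together with Lemma A1, this shows that for every $(\mu_0,\tau)$ in the model,
$$\mathbb E\int_\Omega\{gB_0+(1-g)B_1\}^2\lesssim\mathcal R.\tag{A5}$$

*Step 2: Smoothing bias.* Take $\mu_0=0$ and $\tau=ch^\beta\psi$, where $\psi(x)=\sin^2((x_1-1/2)/h)$ and $c$ is small.

At each $x$, the operators $S_1$ and $S_0P_1$ integrate against probability densities of size $O(h^{-d})$. For $S_0P_1$, this holds because (A1) bounds the transition density of $P_1$ by $C\,\mathbb E[\rho_1^{-d}\,\mathbb I\{\|z-y\|\le C\rho_1\}]$, whose integral over $y$ is bounded.

Both densities give mass at least $1/2$ to a ball of radius $O(h)$ about $x$. Within this ball, $\{\psi\le c'\}$ has volume $O(\sqrt{c'}\,h^d)$. For a small constant $c'$, it follows that $S_1\psi$ and $S_0P_1\psi$ are at least $c'/4$.

Hence, $B_0,B_1\gtrsim h^\beta$ on $\Omega\cap\{\psi\le c'/8\}$, a set whose volume is bounded below. By (A5) and Step 1,
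$$\mathcal R\gtrsim h^{2\beta}+(nh^d)^{-1}\gtrsim h_*^{2\beta}.$$
The theorem follows unless $\max(h,h_*)\le h_r$, which we now assume.

*Step 3: Oscillating baselines.* Let $\ell=C_2h_r$ for a large constant $C_2$, and note that $\ell\to0$. Put
$$\delta_-=\min_w\delta_w,\qquad\delta_+=\max_w\delta_w,\qquad\varepsilon=\delta_+/\ell\lesssim1/C_2,\qquad\theta=x_1/\ell.$$
Until the end of Step 6, implicit constants do not depend on $C_2$.

Let $v$ be a linear combination of $\cos\theta$, $\sin\theta$, $\cos2\theta$ and $\sin2\theta$, with coefficients bounded by 2. Convolution with $K_h$ multiplies each of these functions by a number in $[1/2,1]$. There is therefore a function $F$ of the same form, with bounded coefficients, such that $\ell^2\Delta F_h=v(\theta)$.

Take $\tau=0$ and $\mu_0=c\ell^\alpha F$, which belongs to $\mathcal H(\alpha)$ for small $c$. At a fixed positive distance from $\partial\mathcal X$, part 2 of Lemma A2 gives
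$$B_0=c\ell^{\alpha-2}s_1\left(v+\frac{t_1}{\ell^2}v''+\eta_1\right),\qquad B_1=-c\ell^{\alpha-2}s_0\left(v+\frac{t_0}{\ell^2}v''+\eta_0\right),\tag{A6}$$
where $|\eta_w|\lesssim\ell\delta_w^{\gamma-1}+\varepsilon^4$.

Put $a=m^{-1/d}\le\delta_-$ and $b=n^{-1/d}\le\delta_+$. Condition (1) gives $a^{\alpha+\gamma}\le h_*^\beta\le h_r^\beta$. By (5),
$$h_r\delta_w^{\gamma-1}\le h_ra^{\gamma-1}\le h_r^{1+\beta}a^{-1-\alpha}=(a/h_r)^{1-\alpha}(b/h_r)^{(r-4)/2}.$$
Here $a/h_r\le b/h_*\to0$, $\alpha<1$ and $b/h_r\le C_2\varepsilon$. Given any $c_*>0$, we can thus choose first $C_2$ and then $n$ so large that
$$|\eta_w|\le c_*\quad(r=4),\qquad|\eta_w|\le c_*\varepsilon^2\quad(r=8,9).\tag{A7}$$
We will prove
$$\mathcal R\gtrsim\ell^{2\alpha-4}\delta_-^4\varepsilon^{r-4}.\tag{A8}$$

*Step 4: Use of asymmetry.* Consider the ratio $es_1/\{(1-e)s_0\}$ if $r=4$, and the ratio $t_1/t_0$ if $r=8,9$. As functions of $x$, these are proportional to $(f_1/f_0)^{1-2/d}$ and $(f_1/f_0)^{-2/d}$, respectively.

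Under Assumption 3(a), fix two interior points of $\Omega$ at which $f_1/f_0$ differs. Whatever the proportionality constant, the relevant ratio is bounded away from one at one of these points. Under Assumption 3(b), this holds at every point by (A3).

By continuity of $f_0$ and $f_1$, the ratio stays bounded away from one on a cube $\Omega'$ of fixed size about the chosen point, inside the interior of $\Omega$. For $r=8,9$, let $T$ be the value of $(t_0+t_1)/2$ at its center. After shrinking the cube by a fixed factor, we have $T\asymp\delta_+^2$ and
$$(t_0-T)(t_1-T)<0,\qquad|t_w-T|\gtrsim\delta_+^2\quad\text{on }\Omega'.\tag{A9}$$

*Step 5: The cases $r=4,8$.* The weight and the distribution of the covariates are the same for the four choices $v=\cos\theta,\ \sin\theta,\ \cos2\theta,\ \sin2\theta$. Define
$$D=gs_1+(1-g)s_0\gtrsim\delta_-^2,\qquad A=gs_1-(1-g)s_0,\qquad A'=\frac{gs_1t_1-(1-g)s_0t_0}{\ell^2}.$$
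By (A6),
$$gB_0+(1-g)B_1=c\ell^{\alpha-2}\{Av+A'v''+O(D\max_w|\eta_w|)\}.$$
Summing over the four choices gives
$$\sum_v(Av+A'v'')^2=(A-A')^2+(A-4A')^2\gtrsim A^2+A'^2.$$

For $r=4$, we have $|A|\gtrsim D$ on $\Omega'$. This is immediate for $g=0$, and follows from Step 4 for $g=e$. For $r=8$, the identity
$$2A'-\frac{t_0+t_1}{\ell^2}A=\frac{t_1-t_0}{\ell^2}D$$
and (A9) give $|A|+|A'|\gtrsim D\varepsilon^2$ on $\Omega'$, for every value of $g$.

In both cases, (A7) with small $c_*$ absorbs the remainders. Summing (A5) over the four choices proves (A8).

*Step 6: The case $r=9$.* Put $T'=T/\ell^2\lesssim\varepsilon^2$, and choose
$$v=\frac{\cos\theta}{1-T'}-\frac{\cos2\theta}{1-4T'}.$$
Then
$$v+\frac{t_w}{\ell^2}v''=\cos\theta-\cos2\theta+\frac{t_w-T}{\ell^2}v''.$$
Let $E$ be the set of $x\in\Omega'$ for which $\theta$ lies within $c''\varepsilon$ of $2\pi\mathbb Z$. Since $\ell\to0$, its volume is of order $c''\varepsilon$. On $E$, we have $|\cos\theta-\cos2\theta|\le\frac32(c''\varepsilon)^2$, and $v''\ge2$ for large $C_2$.

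Choose $c''$ and $c_*$ small. By (A7) and (A9), the two brackets in (A6) have opposite signs on $E$, and both have modulus $\gtrsim\varepsilon^2$. Hence, $B_0$ and $B_1$ have the *same* sign on $E$, and every convex combination of them has modulus $\gtrsim\ell^{\alpha-2}\delta_-^2\varepsilon^2$. Integrating over $E$ in (A5) proves (A8).

Finally, fix $C_2$. Since $\delta_-\ge a$ and $\delta_+\ge b$, (A8) and (5) give $\mathcal R\gtrsim h_r^{2\alpha-r}a^4b^{r-4}=h_r^{2\beta}$. $\square$

### Appendix A.3

**Proof of Lemma 1.** Fix $x\in\mathcal X$, write $H_{ij}=H_x(X_i^1,X_j^0)$, and put
$$V=\frac1{mn}\sum_{i,j}H_{ij}\{Y_i^1-Y_j^0-\tau(x)\},\qquad V'=\frac1{mn}\sum_{i,j}H_{ij}.$$
Then $p=\mathbb EV'\asymp h_*^d/n$. The variation of $\tau$ contributes $O(ph_*^\beta)$ to $\mathbb EV$. Since $H_x$ is symmetric, the baseline contributes
$$\frac12\iint H_x(y,z)\{f_1(y)f_0(z)-f_1(z)f_0(y)\}\{\mu_0(y)-\mu_0(z)\}\,dy\,dz.$$
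This is $O(pn^{-(\alpha+\gamma)/d})$, and hence $O(ph_*^\beta)$ by (1).

Each summand of $V$ or $V'$ has variance $O(p)$. Two summands that share one index have covariance $O(p/n)$, and all other pairs are independent. Both variances are therefore $O(p/n^2)=O(p^2h_*^{2\beta})$.

On $\{V'\ge p/2\}$, the error is at most $2|V|/p$. The complement has probability $O(h_*^{2\beta})$, and there the error is at most $2L$. $\square$

**Proof of Theorem 2.** Now $\delta_0=m^{-1/d}\le\delta_1=n^{-1/d}\le h$, so the tuning is admissible. By (1), (5) and the choice of $h$,
$$(nh^d)^{-1}\le h^{2\beta},\qquad\delta_1^{\alpha+\gamma}\le h^\beta,\qquad h^{2\alpha-r}\delta_0^4\delta_1^{r-4}\le h^{2\beta}\asymp R_r.\tag{A10}$$

If $\nu>0$, the strip within $C_1h$ of $\partial\mathcal X$ eventually misses $\Omega$. If $\nu=0$, use $|B_w|\lesssim h^\alpha$ and Lemma A1. For any weight, the strip then contributes $O(h^{1+2\alpha}+h^{2\beta})=O(h^{2\beta})$. We may thus restrict attention to points outside it.

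Extend $\mu_0$ to $\mathbb R^d$ by composing it with the projection onto $\mathcal X$, and put $u=\Delta(K_h*\mu_0)$. Its derivatives of order $j$ are $O(h^{\alpha-2-j})$. The first bracket in each formula of (A2) is $O(h^\beta)$. Lemma A1, part 1 of Lemma A2 and (A10) give
$$\hat\tau_0-\tau=s_1z_1+\zeta_0,\qquad\hat\tau_1-\tau=-s_0z_0+\zeta_1,\qquad\mathbb E\zeta_w^2\lesssim h^{2\beta},$$
where the $z_w$ are deterministic and
$$|z_w-u|\lesssim\Lambda:=\delta_1^2|\Delta u|+\delta_1^4h^{\alpha-6}.$$
In particular, $|z_w|\lesssim h^{\alpha-2}$ and $|z_1-z_0|\lesssim\delta_1^2h^{\alpha-4}$. It remains to control $J(g)=gs_1z_1-(1-g)s_0z_0$.

*Case $r=4$.* Since $d>2$, we have $es_1\lesssim(n/m)\delta_1^2\le\delta_0^2$. For $g\in\{0,e\}$, it follows that $|J(g)|\lesssim\delta_0^2h^{\alpha-2}\le h^\beta$.

*Case $r=8$.* Put $g^\circ=s_0/(s_0+s_1)$. Then
$$|J(g^\circ)|=\frac{s_0s_1}{s_0+s_1}|z_1-z_0|\lesssim\delta_0^2\delta_1^2h^{\alpha-4}\le h^\beta,$$
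and $|J(g)-J(g^\circ)|\lesssim|g-g^\circ|\,\delta_1^2h^{\alpha-2}$. By (A3), $|g^*-g^\circ|\lesssim1/n$, which settles $g=g^*$.

For $\hat g$, write $M_w=N_wh^df_w(x)(1+\xi_w)$. Then $\mathbb E\xi_w^2\lesssim h^{2\gamma}+(nh^d)^{-1}$. Moreover, $|\hat g-g^*|\lesssim|\xi_0|+|\xi_1|$. This follows by comparing logits when both $|\xi_w|\le1/2$, and is trivial otherwise. The additional root mean squared error is therefore of order at most
$$\{h^\gamma+(nh^d)^{-1/2}\}\,\delta_1^2h^{\alpha-2}\le\delta_1^{\alpha+\gamma}+(nh^d)^{-1/2}\lesssim h^\beta.$$

*Case $r=9$.* The median (3) is the projection of $\tilde\tau$ onto the interval between $\hat\tau_0$ and $\hat\tau_1$. Since projection is a contraction,
$$|\hat\tau^{\rm RX}-\tau|\le|\tilde\tau-\tau|+|\zeta_0|+|\zeta_1|+J_*,\qquad J_*=\min_{0\le g\le1}|J(g)|.$$
Lemma 1 controls the first term.

If $z_0z_1\ge0$, then $J_*=0$. Otherwise, zero lies between $z_0$ and $z_1$. In that case $|u|\lesssim\Lambda$, and
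$$J_*\le s_0|z_0|\le s_0|z_0-z_1|\lesssim\delta_0^2\Lambda.$$
Distinguishing which term of $\Lambda$ is larger, we obtain
$$J_*\lesssim\delta_0^2\delta_1^4h^{\alpha-6}+\delta_0^2\delta_1^2|\Delta u|\,\mathbb I\{|u|\le C\delta_1^2|\Delta u|\}.$$
Apply Lemma A3 to $v(y)=h^{2-\alpha}u(hy)$, with $\varepsilon=\sqrt C\,\delta_1/h$, on the $O(h^{-d})$ unit cubes that cover $\mathcal X/h$. This gives
$$\int_{\mathcal X}(\Delta u)^2\,\mathbb I\{|u|\le C\delta_1^2|\Delta u|\}\lesssim h^{2\alpha-8}\,\frac{\delta_1}{h}.$$
Consequently, $\int J_*^2\lesssim\delta_0^4\delta_1^5h^{2\alpha-9}\le h^{2\beta}$ by (A10). $\square$

**Proof of Corollary 1.** By Theorems 1 and 2, the minimax rate is attained exactly when $h_r\lesssim h_*$. Rearranging this condition gives (6).

For part 2, we have $\delta_0\asymp\delta_1$, so the upper bound for $r=4$ holds for every weight. For the lower bound, choose a compact set $\Omega'$ of positive measure in the interior of $\Omega$ on which $|g-g^*|$ is bounded below. By (A3), for large $n$,
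$$|A|=\left|g-\frac{s_0}{s_0+s_1}\right|(s_0+s_1)\gtrsim D\quad\text{on }\Omega'.$$
Steps 1–3 and 5 of the proof of Theorem 1 now apply with $r=4$. $\square$
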